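# A Zeroth-Order Newton Method for Distribution-Free Linear Regression, and the Minimax Rate $d^3/(k^2T)$ for $k$ Queries per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to logarithmic factors, the minimax rate of distribution-free linear regression when examples are accessible only through loss evaluations. With $T$ fully observed examples in dimension $d$, the optimal excess risk is of order $d/T$, however ill-conditioned the features are. We prove that with $k_t\in\{2,\dots,d+1\}$ evaluations on the $t$-th example, it is $\tilde\Theta(\min\{1,d^3/\sum_t k_t^2\})$. Two-point feedback therefore costs a factor of $d^2$ in samples, rather than the factor of $d$ familiar from zeroth-order optimization. The upper bound is attained by a polynomial-time method that depends only logarithmically on the norms of the features and the comparator. With $k$ evaluations per round, the method also has regret $\tilde O(d^3/k^2)$ on adversarial sequences. The lower bound holds even for learners that see the label, take adaptive linear measurements of the features, and output arbitrary predictors.

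## 1. Introduction

Least-squares regression is a basic test case for learning without gradients. In the multi-point model, the learner evaluates the loss of each incoming example at a few parameter vectors and then discards the example. Closely related restrictions arise in forward-mode differentiation, in compressive sensing of the features, and in distributed training with scalar messages.

Three factors govern the performance of such a learner:

**1- Queries per example:** Two evaluations give one directional derivative, and $d$ directional derivatives give a gradient. This suggests that $k$ evaluations per example should cost a factor of $d/k$ in samples. For linear regression with a well-conditioned design, this factor suffices (Bos & Schmidt-Hieber, 2024; Dexheimer & Schmidt-Hieber, 2024).

**2- Conditioning:** With full information and bounded labels, the scale and covariance of the features are essentially irrelevant (Vovk, 2001; Azoury & Warmuth, 2001; Forster & Warmuth, 2002). In contrast, the known guarantees for $k\ll d$ depend polynomially on the norms or on the condition number.

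**3- Convergence rate:** Full information gives a rate of $1/T$. Without an eigenvalue assumption, the standard two-point methods give $1/\sqrt T$.

This raises the question of whether a few evaluations per example allow a $1/T$ rate free of conditioning, and at what price in the dimension. We show that two evaluations suffice, and that the price for $k$ evaluations is $(d/k)^2$.

### 1.1 Main Contributions

Let $R$ bound the norm of the features and $U$ the norm of the comparator. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2+dT+RU)$.

**Table 1.** Excess risk after $T$ examples.

| Method | Access to each example | Excess risk | Comments |
|---|---|---|---|
| Forster & Warmuth (2002) | complete | $O(d/T)$ | distribution-free |
| Hazan & Koren (2012) | $k$ coordinates | $O(\sqrt{d/(kT)})$ | polynomial factor in $RU$ |
| Duchi et al. (2015) | 2 values | $O(\sqrt{d/T})$ | polynomial factor in $RU$ |
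| Dexheimer & Schmidt-Hieber (2024) | $k$ directional derivatives | $\tilde O(d^2/(kT))$ | well-conditioned design |
| **Proposed** | $k\ge2$ values | $\tilde O(d^3/(k^2T))$ | distribution-free, with matching lower bound |

- We develop a Newton-type method that learns a preconditioner from loss values alone. It needs no moment or eigenvalue assumption, and it handles adversarial data.
- We prove a matching lower bound for all learners, valid as soon as $RU\ge20d$. Although the predictor has only $d$ parameters, two-point feedback requires nearly $d^3$ examples to reach constant accuracy.
- We cover every fixed query schedule. The relevant resource is $\sum_t k_t^2$, so two schedules with the same numbers of examples and queries can differ in risk by a factor of nearly $d$.

## 2. Related Work

Multi-point feedback was introduced in online learning by Agarwal et al. (2010), who obtained logarithmic regret for smooth exp-concave losses using $d+1$ evaluations. Duchi et al. (2015) and Shamir (2017) established the optimal two-point rates for Lipschitz convex losses. For strongly convex losses, two evaluations give logarithmic regret that is linear in $d$ (Yu et al., 2026). That bound is inversely proportional to the strong convexity parameter.

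Regression from a few coordinates per example was studied by Cesa-Bianchi et al. (2011) and Hazan & Koren (2012). A quadratic loss in the observed fraction has appeared in two non-adaptive settings. Azizyan et al. (2018) found it for covariance estimation from random projections, and Wang et al. (2019) for regression with randomly missing covariates and unknown covariance. Those results leave open that an adaptive learner could predict well without estimating the covariance. Our lower bound shows that adaptivity does not avoid the quadratic loss.

Our algorithm builds on the online Newton step (Hazan et al., 2007) and on its bandit versions, which estimate curvature along Gaussian directions (Lattimore & György, 2023; Fokkema et al., 2024). We add saturating estimators, which handle examples of arbitrarily large leverage without observing that leverage.

Our lower bound uses two ideas of Rajaraman & Han (2026), who study noisy one-point convex bandits. They hide the useful queries near the graph of a random linear map, and they control the learner's ability to find this graph through posterior Fisher information and a Sobolev inequality. In our setting the answers are exact, and several adaptive queries share one example. We treat this with a multi-query Hardy inequality and a log-determinant potential.

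## 3. Query-Efficient Regression Algorithm

### 3.1 Problem Definition

Examples $(a_t,y_t)\in\mathbb R^d\times\mathbb R$ arrive for $t=1,\dots,T$, with losses
$$F_t(x)=(\langle a_t,x\rangle-y_t)^2 .$$
A schedule $k_1,\dots,k_T$ is fixed in advance. In round $t$, the learner commits to a predictor $f_t:\mathbb R^d\to\mathbb R$ and then makes $k_t$ queries to example $t$. It never returns to that example. We consider two kinds of queries:

- **Loss queries.** The learner chooses $k_t$ points simultaneously and receives the values of $F_t$ at them.
- **Measurement queries.** The learner sees $y_t$ and obtains $\langle a_t,v\rangle$ for $k_t$ vectors $v$. Each vector may depend on all earlier answers.

Measurement queries can simulate loss queries. Our algorithm uses loss queries, and our lower bound allows measurement queries.

### 3.2 The Proposed Algorithm

The method maintains an iterate $x_t$ and a positive definite matrix $A_t$. It probes each example along Gaussian directions with covariance $A_t^{-1}$. From the answers it estimates both the whitened feature vector and its outer product. Below, $\operatorname{clip}$ denotes projection onto $[-1,1]$, and $\|x\|_A^2=x^\top Ax$.

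**Algorithm 1: Saturated Zeroth-Order Newton Method**

Set $\lambda=1/(TU^2)$, $B=T(3+R^2U^2)$, $\Lambda=\log(1+B)$, $x_1=0$ and $A_1=\lambda I$. For $t=1,\dots,T$, with $m=k_t-1$:

1. Set $(B_t,L_t)=(B,\Lambda)$ if $m=1$, and $(B_t,L_t)=(1,1)$ otherwise. Define
$$\gamma_t=\frac{m^2}{660L_t^2d^2},\qquad h_t(z)=\log(1+\min\{z,B_t\}).$$
2. Predict with $f_t(a)=\operatorname{clip}\langle a,x_t\rangle$.
3. Draw $V\in\mathbb R^{d\times m}$ with independent $N(0,1)$ entries. Let $v_1,\dots,v_m$ be the columns of $A_t^{-1/2}V$, and let $\nu=(\sqrt T R\max_j\|v_j\|)^{-1}$. Query $F_t$ at $x_t$ and at each $x_t+\nu v_j$.
4. Let $r=\sqrt{F_t(x_t)}$. Set $c=0$ if $r<T^{-1/2}$, and $c=\min\{1,2/r\}$ otherwise. Define $s\in\mathbb R^m$ by
$$s_j=\frac c\nu\Big(\sqrt{F_t(x_t+\nu v_j)}-r\Big).$$
5. Let $z=\|s\|^2/m$ and $\omega=Vs/\|s\|$, with $\omega=0$ if $s=0$. Set
$$\hat g=\frac{\min\{\sqrt z,1\}}{\sqrt m}\,\omega,\qquad \hat H=\frac{h_t(z)}{m}(\omega\omega^\top-I).$$
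6. Set $A_{t+1}=A_t^{1/2}(I+\gamma_t\hat H)A_t^{1/2}+\lambda I$. Let $x_{t+1}$ be the $\|\cdot\|_{A_{t+1}}$-projection onto $\{\|x\|\le U\}$ of
$$x_t-2\gamma_t\,cr\,A_{t+1}^{-1}A_t^{1/2}\hat g .$$

**Output:** $\hat f=f_t$, with $t$ drawn with probability proportional to $\gamma_t$.

### 3.3 Discussion on the Proposed Algorithm

**Large residuals:** The factor $c$ rescales the example so that its residual is at most 2. This can only reduce the comparator's loss, while the clipped predictor already loses at most 4.

**Large leverage:** Both estimators saturate when the example is large in the metric $A_t^{-1}$. The resulting bias costs at most a constant, which we charge to the growth of $\log\det A_t$.

**Step size:** The squared Frobenius norm of $\hat H$ can be of order $d^2/m^2$. This limits $\gamma_t$ to order $m^2/d^2$. Theorem 2 shows that the resulting rate is a property of the problem.

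## 4. Convergence Analysis

### 4.1 Assumptions and Definitions

**Assumption 1 (Bounded examples).** Every example satisfies $|y|\le1$ and $\|a\|\le R$.

For a fixed sequence of examples, the *regret* is
$$\mathbb E\sum_{t=1}^T(f_t(a_t)-y_t)^2-\min_{\|u\|\le U}\sum_{t=1}^TF_t(u).$$
For i.i.d. examples and an independent test example $(a,y)$, the *excess risk* of an output $\hat f$ is
$$\mathbb E(\hat f(a)-y)^2-\min_{\|u\|\le U}\mathbb E(\langle a,u\rangle-y)^2 .$$

### 4.2 Main Results

The proofs appear in Appendices A and B.

**Theorem 1 (Upper bound).** *Let $2\le k_t\le d+1$ for all $t$. For every sequence satisfying Assumption 1 and every $\|u\|\le U$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\gamma_t\big[(f_t(a_t)-y_t)^2-F_t(u)\big]\le503\,d\Lambda. \tag{1}$$
*Consequently, for an absolute constant $C$, its excess risk on i.i.d. examples is at most*
$$\frac{C\Lambda^3d^3}{\sum_tk_t^2},$$
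*and for $k_t\equiv k$ its regret is at most $C\Lambda^3d^3/k^2$. If all $k_t\ge3$, then $\Lambda^3$ can be replaced by $\Lambda$.*

**Theorem 2 (Lower bound).** *There are absolute constants $c_*>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $RU\ge20d$. For every schedule with $k_t\ge1$ and every randomized learner using measurement queries, some distribution satisfying Assumption 1 gives excess risk at least*
$$c_*\min\Big\{1,\ \frac{d^3}{\sum_tk_t(k_t+\log d)}\Big\}.$$
*For $k_t\equiv k$, some sequence satisfying Assumption 1 gives regret at least $c_*\min\{T,\ d^3/(k(k+\log d))\}$.*

**Remark 1 (Order of convergence).** Predicting zero has excess risk at most 1. Hence, for $d\ge d_0$, $RU\ge20d$ and $2\le k_t\le d+1$, the minimax excess risk in both query models is
$$\tilde\Theta\Big(\min\Big\{1,\frac{d^3}{\sum_tk_t^2}\Big\}\Big).$$
For constant schedules, the minimax regret is $\tilde\Theta(\min\{T,d^3/k^2\})$. Taking $k=d+1$ recovers the full-information rates.

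**Remark 2 (Dependence on the schedule).** Consider two-point rounds with one full round of $d+1$ queries every $\tau\le T$ steps, the pattern used for SGD by Omidvar et al. (2020). Then $\sum_tk_t^2\asymp T(1+d^2/\tau)$. With $\tau=d$, this schedule averages at most three queries per example and has risk $\tilde\Theta(d^2/T)$ for large $T$. Exactly three queries on every example give $\tilde\Theta(d^3/T)$. The two-point rounds contribute to the rate only when $\tau\gtrsim d^2$.

**Remark 3 (Other losses).** Measurement queries simulate evaluations of any loss $\ell(\langle a,x\rangle,y)$, so the obstruction also applies to classification. A classifier with error $p$, scaled by $1-2p$, has square loss $1-(1-2p)^2$. In the setting of Lemma 6 below, every classifier therefore has average error above $0.27$, while a linear classifier has error tending to less than $0.16$.

## 5. Conclusion

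We determined the minimax risk and regret of distribution-free linear regression from loss evaluations, up to logarithmic factors. An example queried $k$ times is worth a $(k/d)^2$ fraction of a complete example. The exact logarithmic factors, the case of a single loss value per example, and the range $RU\ll d$ are not settled here.

## Appendix A. Proof of the Upper Bound

### A.1 Preliminary Definitions

Fix a round $t$, and let $\mathbb E_t$ denote expectation over its matrix $V$, given the past. Since $h_t\le L_t$, we have $\gamma_t\hat H\succeq-\frac12I$. Therefore
$$A_{t+1}\succeq\tfrac12A_t+\lambda I. \tag{2}$$
Let $\sigma\in\{\pm1\}$ be the sign of $\langle a_t,x_t\rangle-y_t$, and define
$$b=c\sigma A_t^{-1/2}a_t,\qquad\rho=\|b\|^2,\qquad\bar\rho_t=\min\{1,\rho\}.$$
These quantities do not depend on $V$. By (2), $\rho\le R^2/\lambda\le B$.

If $c>0$, then $\nu|\langle a_t,v_j\rangle|\le T^{-1/2}\le r$, so no probe reverses the sign of the residual. Hence $s=V^\top b$ exactly. This also holds when $c=0$.

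### A.2 Preliminary Lemmas

**Lemma 1.** *There are numbers $w\in[0,1]$ and $\kappa\in[0,2w]$ such that $\mathbb E_t\hat g=wb$ and $\mathbb E_t\hat H=\kappa bb^\top$. Moreover,*
$$1-w\le3\bar\rho_t,\qquad\kappa\rho\ge\frac{\bar\rho_t}{10},\qquad\mathbb E_t\|\hat g\|^2\le\frac{4d}m\bar\rho_t,\qquad\mathbb E_t\|\hat H\|_F^2\le\frac{33L_t^2d^2}{m^2}\bar\rho_t .$$

*Proof.* If $b=0$, both estimators vanish, and we take $w=1$, $\kappa=0$. Otherwise put $\hat b=b/\|b\|$ and $X=\|V^\top\hat b\|^2/m\sim\chi_m^2/m$. Then
$$\mathbb EX=1,\qquad\mathbb EX^2=1+2/m\le3,\qquad\mathbb EX^3\le15 .$$
Splitting $V$ along $\hat b$ and its orthogonal complement gives
$$z=\rho X,\qquad\omega=\sqrt{mX}\,\hat b+\omega^\perp,$$
where $\omega^\perp\sim N(0,I-\hat b\hat b^\top)$ is independent of $X$.

For the first estimator, this gives $\mathbb E_t\hat g=wb$ with $w=\mathbb E\min\{X,\sqrt{X/\rho}\}\le1$. Also,
$$1-w\le\mathbb E[X\mathbf 1\{\rho X>1\}]\le\min\{1,3\rho\},$$
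$$\mathbb E_t\|\hat g\|^2=\mathbb E\Big[\min\{\rho X,1\}\Big(X+\frac{d-1}m\Big)\Big]\le\Big(3+\frac dm\Big)\bar\rho_t\le\frac{4d}m\bar\rho_t .$$

For the second estimator, $\mathbb E[\omega\omega^\top-I\mid X]=(mX-1)\hat b\hat b^\top$. Integration by parts for the Gamma density gives $\mathbb E[(X-1)\phi(X)]=\frac2m\mathbb E[X\phi'(X)]$ for bounded Lipschitz $\phi$. Thus $\mathbb E_t\hat H=\kappa bb^\top$, where
$$\kappa\rho=\Big(1-\frac1m\Big)\mathbb Eh_t(\rho X)+\frac2m\mathbb E[\rho Xh_t'(\rho X)]. \tag{3}$$
Since $0\le zh_t'(z)\le h_t(z)\le\min\{z,\sqrt z\}$, equation (3) yields $0\le\kappa\le2w$. For the lower bound on $\kappa\rho$, we separate two cases.

**Case 1:** If $m=1$, then $\rho\le B_t$ and $\Pr(\frac14\le X<1)>\frac14$. The second term of (3) is therefore at least $\frac12\cdot\frac\rho{4+\rho}\ge\bar\rho_t/10$.

**Case 2:** If $m\ge2$, then $h_t(\rho X)\ge(\log2)\bar\rho_t\min\{X,1\}$, and $\mathbb E\min\{X,1\}\ge\mathbb E[X-X^2/4]\ge\frac12$. The first term of (3) is therefore at least $\frac{\log2}4\bar\rho_t\ge\bar\rho_t/10$.

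Finally, $\|\omega\omega^\top-I\|_F^2\le\|\omega\|^4+d$, whose conditional mean given $X$ is at most $2m^2X^2+3d^2$. Hence
$$\mathbb E_t\|\hat H\|_F^2\le\mathbb E\big[h_t(\rho X)^2(2X^2+3d^2/m^2)\big].$$
For $\rho\ge1$, the bound $h_t\le L_t$ gives at most $9L_t^2d^2/m^2$. For $\rho<1$, the bound $h_t(z)^2\le z$ gives at most $33\rho d^2/m^2$. ∎

**Lemma 2.** $\mathbb E\sum_t\gamma_t\bar\rho_t\le40\,d\Lambda$.

*Proof.* We have $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, and adding $\lambda I$ increases the determinant. By Lemma 1 and the choice of $\gamma_t$,
$$\mathbb E_t\log\frac{\det A_{t+1}}{\det A_t}\ge\gamma_t\kappa\rho-\gamma_t^2\,\mathbb E_t\|\hat H\|_F^2\ge\frac{\gamma_t\bar\rho_t}{20}.$$
On the other hand, $\mathbb E_tA_{t+1}=A_t+\gamma_t\kappa c^2a_ta_t^\top+\lambda I$, so $\mathbb E\operatorname{tr}A_{T+1}\le\lambda d(T+1)+TR^2$. By Jensen's inequality,
$$\mathbb E\log\det(A_{T+1}/\lambda)\le d\log(T+1+T^2R^2U^2)\le2d\Lambda .$$
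Summing the first display over $t$ completes the proof. ∎

### A.3 Proof of Theorem 1

Let $e=cr\in[0,2]$ and
$$\delta=c\sigma\langle a_t,x_t-u\rangle=\langle b,A_t^{1/2}(x_t-u)\rangle .$$
Clipping gives $(f_t(a_t)-y_t)^2\le\min\{4,r^2\}\le e^2+1/T$. Also, $(e-\delta)^2=c^2F_t(u)\le F_t(u)$. The bracket in (1), which we denote by $\ell_t$, thus satisfies
$$\ell_t\le\frac1T+(2e\delta-\delta^2)\le\frac1T+w(2e\delta-\delta^2)+12\bar\rho_t. \tag{4}$$
The last step uses $2e\delta-\delta^2\le4$ and $0\le1-w\le3\bar\rho_t$.

Let $\Phi_t=\|x_t-u\|_{A_t}^2$. The projection does not increase the distance to $u$, so (2) gives
$$\Phi_{t+1}\le\|x_t-u\|_{A_{t+1}}^2-4\gamma_te\langle\hat g,A_t^{1/2}(x_t-u)\rangle+32\gamma_t^2\|\hat g\|^2 .$$
Now apply Lemma 1, together with $\lambda\|x_t-u\|^2\le4/T$ and $128\gamma_td/m\le1$:
$$\begin{aligned}\mathbb E_t\Phi_{t+1}&\le\Phi_t+\gamma_t\kappa\delta^2-4\gamma_twe\delta+\frac4T+\gamma_t\bar\rho_t\\&\le\Phi_t-2\gamma_tw(2e\delta-\delta^2)+\frac4T+\gamma_t\bar\rho_t .\end{aligned}$$
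Combining this with (4),
$$2\gamma_t\ell_t\le\Phi_t-\mathbb E_t\Phi_{t+1}+\frac5T+25\gamma_t\bar\rho_t .$$
Since $\Phi_1\le1$, summation and Lemma 2 give $2\,\mathbb E\sum_t\gamma_t\ell_t\le6+1000d\Lambda$. This proves (1).

For i.i.d. data, $f_t$ is independent of example $t$, so the excess risk is at most $503d\Lambda/\sum_t\gamma_t$. For a constant schedule, dividing (1) by $\gamma_t$ bounds the regret. The stated forms follow from $k_t-1\ge k_t/2$. ∎

## Appendix B. Proof of the Lower Bound

### B.1 Preliminary Definitions

Let $n=\lfloor d/2\rfloor$ be sufficiently large. If $d$ is odd, the last feature is zero and is ignored.

**The instance.** Draw $\Theta=(W,\mu)$, where $W\in\mathbb R^{n\times n}$ has independent $N(0,1)$ entries and $\mu\sim N(0,I/n)$ is independent of $W$. Given $\Theta$, let $\mathcal P_\Theta$ be the law of
$$a=(W^\top\xi+y\mu+\zeta,\ \sqrt n\,\xi),\qquad y\sim\mathrm{Unif}\{\pm1\},\qquad\xi,\zeta\sim N(0,I_n),$$
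with $y,\xi,\zeta$ independent. The signal $y\mu$ is masked by $W^\top\xi$, which can be cancelled by someone who knows $W$. Indeed, $u_\Theta=\frac12(\mu,-W\mu/\sqrt n)$ satisfies $\langle a,u_\Theta\rangle=\frac12(y\|\mu\|^2+\langle\mu,\zeta\rangle)$. Averaging over $\Theta$,
$$\mathbb E(\langle a,u_\Theta\rangle-y)^2=\mathbb E\Big[\big(1-\tfrac12\|\mu\|^2\big)^2+\tfrac14\|\mu\|^2\Big]=\frac12+\frac1{2n}. \tag{5}$$

Until Section B.3, the examples are i.i.d. from $\mathcal P_\Theta$, and
$$\sum_tk_t(k_t+\log d)\le c_0n^3 \tag{6}$$
for a small absolute constant $c_0\le1/8000$.

**Initial information.** By (6), the number $N$ of rounds with $k_t>n/20$ is at most $n/20$. We reveal these examples completely at the start, together with their vectors $W^\top\xi$. We also reveal all training labels and the learner's random seed. Call this information $\mathcal H_0$.

Let $\Omega$ be the projection onto the orthogonal complement of the $N$ revealed vectors $\xi$. Given $\mathcal H_0$:

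- the matrix $(I-\Omega)W$ is known;
- the matrix $\Omega W$ has independent standard Gaussian columns in the range of $\Omega$;
- the vector $\mu$ is Gaussian with precision $(n+N)I$ and is independent of $\Omega W$.

From now on, $t$ runs over the remaining rounds, in which $k_t\le n/20$. Let $\mathcal H_t$ be the history after round $t$, and let $\mathcal H$ be the final history.

**One round.** We may assume that the queries within a round are linearly independent, since a dependent query has a known answer and can be replaced. We multiply the answers by the known label and rename $(y\xi,y\zeta)$ as $(\xi,\zeta)$. The answer to $v_j=(p_j,q_j)\in\mathbb R^n\times\mathbb R^n$ is then
$$o_j=\langle\mu,p_j\rangle+\langle\xi,e_j\rangle+\langle\zeta,p_j\rangle,\qquad e_j=Wp_j+\sqrt n\,q_j .$$
Let $P$ and $E$ have columns $p_j$ and $e_j$, and define
$$C=E^\top E+P^\top P\succ0,\qquad D_t=PC^{-1}P^\top\preceq I .$$
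The matrix $D_t$ is unchanged by a change of basis of the span of the queries.

Write $C=LL^\top$ with $L$ the Cholesky factor, and set
$$\tilde E=EL^{-\top},\qquad\tilde P=PL^{-\top},\qquad g=L^{-1}(o-P^\top\mu).$$
The stacked columns $(\tilde e_j,\tilde p_j)$ are the Gram–Schmidt orthonormalization of the vectors $(e_j,p_j)$. In particular, $\|\tilde E\|,\|\tilde P\|\le1$. Given $\Theta$ and $\mathcal H_{t-1}$, the $j$-th column is determined by the first $j-1$ answers, and $g_j=\langle\xi,\tilde e_j\rangle+\langle\zeta,\tilde p_j\rangle$ is standard normal given those answers. Consequently $g\sim N(0,I_{k_t})$, and the likelihood of the round is the $N(P^\top\mu,C)$ density at $o$, evaluated at the realized queries.

**Information matrices.** Differentiating the log-likelihood of the round with respect to $\Omega W$ gives
$$Y_t=\Omega\tilde E(gg^\top-I)\tilde P^\top .$$
Thus
$$Z_t=-\Omega W+\sum_{s\le t}Y_s$$
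is the gradient in $\Omega W$ of the log posterior density of $(\Omega W,\mu)$ given $\mathcal H_t$. This density is smooth and positive. Given $W$ and $\mathcal H_t$, the vector $\mu$ is Gaussian with precision
$$J_t=(n+N)I+\sum_{s\le t}D_s .$$
Our potential is the log-determinant of
$$G_t=\mathbb E[Z_t^\top Z_t+20J_t\mid\mathcal H_t].$$
Note that $G_t\succeq20nI$ and $G_0=(21n+19N)I\preceq22nI$.

### B.2 Preliminary Lemmas

The first lemma bounds the information gained about $W$ in a round by the information gained about $\mu$.

**Lemma 3.** *Let $K_t=8k_t+48\log n+22$. Conditionally on $(\Theta,\mathcal H_{t-1})$,*
$$\mathbb EY_t=0,\qquad\mathbb EY_t^\top Y_t\preceq(K_t-20)\,\mathbb ED_t+70n^{-3}I .$$

*Proof.* Expand $Y_t=\sum_{i,j}(g_ig_j-\mathbf 1\{i=j\})\,\Omega\tilde e_i\tilde p_j^\top$. Each term has mean zero given the answers preceding query $\max\{i,j\}$.

For a fixed unit vector $h$,
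$$\|Y_th\|^2\le2\|g\|^2\langle\tilde Pg,h\rangle^2+2h^\top D_th .$$
The sum $\langle\tilde Pg,h\rangle=\sum_jg_j\langle\tilde p_j,h\rangle$ has martingale increments, so its second moment is $\mathbb E\,h^\top D_th$. Its square is also at most $\|g\|^2$. Splitting at $\|g\|^2=K:=4k_t+24\log n$ gives
$$\mathbb E\|Y_th\|^2\le(2K+2)\,\mathbb E\,h^\top D_th+2\,\mathbb E\big[\|g\|^4\mathbf 1\{\|g\|^2>K\}\big].$$
We have $x^2\mathbf 1\{x>K\}\le35e^{x/4-K/8}$ and $\mathbb Ee^{\|g\|^2/4}=2^{k_t/2}$. The last term is therefore at most $70n^{-3}$. ∎

The next lemma is the classical Hardy inequality in the form that we need.

**Lemma 4.** *Let $x$ have a positive $C^1$ density $\varphi$ on a Euclidean space, with $\mathcal I=\mathbb E\|\nabla\log\varphi(x)\|^2<\infty$. For every vector $x_0$ and every orthogonal projection $\Pi$ of rank $M\ge3$,*
$$\mathbb E\|\Pi(x+x_0)\|^{-2}\le\frac{4\mathcal I}{(M-2)^2}.$$

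*Proof.* For $\epsilon>0$, let $\psi=(\|\Pi(x+x_0)\|^2+\epsilon)^{-1}$ and $\Psi=\psi\,\Pi(x+x_0)$. Then $\operatorname{div}\Psi\ge(M-2)\psi$ and $\|\Psi\|^2\le\psi$. The field $\Psi$ and its derivatives are bounded, and $\nabla\varphi$ is integrable. Integrating by parts,
$$(M-2)\,\mathbb E\psi\le-\mathbb E\langle\Psi,\nabla\log\varphi\rangle\le\sqrt{\mathcal I\,\mathbb E\psi}.$$
Rearrange and let $\epsilon\to0$. ∎

We use it to show that a round says little about $\mu$ unless the learner has substantial information about $W$.

**Lemma 5.** *Let $\bar D_t=\mathbb E[D_t\mid\mathcal H_t]$. Almost surely, $\operatorname{tr}(G_t^{-1}\bar D_t)\le6k_t/n^2$.*

*Proof.* Condition on $\mathcal H_t$, which fixes $G_t$ and all queries of the round. Change the basis of the queries so that
$$P^\top G_t^{-1}P=\operatorname{diag}(1,\dots,1,0,\dots,0),$$
with $l\le k_t$ ones. Then $\operatorname{tr}(G_t^{-1}D_t)=\sum_{j\le l}(C^{-1})_{jj}$.

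Fix $j\le l$. Let $\Pi$ project onto $\operatorname{range}(\Omega)\cap\{e_i:i\ne j\}^\perp$. Its rank $M$ satisfies
$$M-2\ge n-N-k_t-1\ge0.85n .$$
Since $C$ is the Gram matrix of the vectors $(e_i,p_i)$, the number $1/(C^{-1})_{jj}$ is the squared distance from $(e_j,p_j)$ to the span of the others. Hence
$$(C^{-1})_{jj}\le\|\Pi e_j\|^{-2}.$$

Put $h=G_t^{-1}p_j$, so that $\langle h,p_i\rangle=\mathbf 1\{i=j\}$ and $h^\top G_th=1$. Make the linear change of variables
$$\Omega W=W_0+xh^\top,\qquad x=\Omega Wp_j,\qquad W_0p_j=0 .$$
Given $(W_0,\mu)$, the vectors $e_i$ for $i\ne j$ are fixed, and so is $\Pi$. The vector $e_j$ equals $x$ plus a fixed vector. The conditional density of $x$ on $\operatorname{range}(\Omega)$ has logarithmic gradient $Z_th$. Applying Lemma 4 and averaging over $(W_0,\mu)$,
$$\mathbb E[(C^{-1})_{jj}\mid\mathcal H_t]\le\frac{4\,\mathbb E[\|Z_th\|^2\mid\mathcal H_t]}{(0.85n)^2}\le\frac{6\,h^\top G_th}{n^2}=\frac6{n^2}.$$
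Summing over $j$ proves the claim. ∎

**Lemma 6.** *If (6) holds with $c_0$ sufficiently small, then every predictor $\hat f$ computed from $\mathcal H$ satisfies $\mathbb E(\hat f(a)-y)^2\ge0.8$. The expectation includes $\Theta$ and a fresh example from $\mathcal P_\Theta$.*

*Proof.* We first bound the growth of the potential. Let $\tilde G_t=G_t-K_t\bar D_t$. For large $n$, Lemma 5 and $k_t\le n/20$ give
$$K_t\operatorname{tr}(G_t^{-1}\bar D_t)\le6K_tk_t/n^2\le\tfrac12 .$$
Thus $\tilde G_t\succ0$. Using $\log(1-x)\ge-2x$ on $[0,\frac12]$,
$$\log\det G_t\le\log\det\tilde G_t+12K_tk_t/n^2. \tag{7}$$
The matrices $Z_{t-1}$ and $J_{t-1}$ are functions of $(\Theta,\mathcal H_{t-1})$. Lemma 3 therefore gives
$$\mathbb E[\tilde G_t\mid\mathcal H_{t-1}]\preceq G_{t-1}+70n^{-3}I .$$
By concavity of $\log\det$ and $G_{t-1}\succeq20nI$,
$$\mathbb E[\log\det\tilde G_t\mid\mathcal H_{t-1}]\le\log\det G_{t-1}+4n^{-3}. \tag{8}$$

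Let $G$ and $J$ be the final values of $G_t$ and $J_t$. Sum (7) and (8), and use $G\succeq20\,\mathbb E[J\mid\mathcal H]$ with Jensen's inequality. For an absolute constant $C_1$,
$$\mathbb E\log\det\frac Jn\le\mathbb E\log\det\frac G{20n}\le n\log1.1+\frac{C_1}{n^2}\sum_tk_t(k_t+\log d)\le\frac n5,$$
where the last step holds for $c_0\le1/(10C_1)$.

Next, let $\hat\mu=\mathbb E[\mu\mid W,\mathcal H]$. Since $\mathbb E\|\mu\|^2=1$ and $1-1/x\le\log x$,
$$\mathbb E\|\hat\mu\|^2=1-\mathbb E\operatorname{tr}J^{-1}\le\frac1n\mathbb E\log\det\frac Jn\le\frac15. \tag{9}$$

Finally, reveal $W$ to the predictor, which can only help it. The test feature is then equivalent to the pair $(\xi,\ y\mu+\zeta)$, and $\xi$ is independent of the rest. Given $(W,\mathcal H)$ and $y=\pm1$, the second component has the density $\varphi_\pm$ of $N(\pm\hat\mu,I+J^{-1})$. The smallest possible conditional square loss is
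$$\begin{aligned}1-\frac12\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}&\ge1-\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\\&=2\exp\big(-\tfrac12\hat\mu^\top(I+J^{-1})^{-1}\hat\mu\big)-1\ \ge\ 1-\|\hat\mu\|^2 .\end{aligned}$$
Taking expectations and using (9) completes the proof. ∎

### B.3 Proof of Theorem 2

It remains to remove restriction (6) and to enforce Assumption 1. By rescaling the features, we may take $R=5d$ and $U\ge4$. For the given schedule, let
$$S=\sum_tk_t(k_t+\log d),\qquad\pi=\min\Big\{1,\frac{c_0n^3}{20S}\Big\}.$$

**The distribution.** Each example is *active* with probability $\pi$, in which case it is drawn from $\mathcal P_\Theta$. Otherwise it equals $(0,0)$. We also replace an active example by $(0,0)$ unless
$$\|W\|\le3\sqrt n,\qquad\|\mu\|\le2,\qquad\|\xi\|\le2\sqrt n,\qquad\|\zeta\|\le2\sqrt n. \tag{10}$$
By Gaussian concentration, each of these four conditions fails with probability at most $e^{-n/2}$. Under (10), $\|a\|\le10n\le R$, so Assumption 1 holds.

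**The comparator.** If the first two conditions in (10) hold, then $\|u_\Theta\|\le4$ and we use $u_\Theta$. Otherwise all examples are $(0,0)$ and we use $u=0$. By (5), the comparator's risk averaged over $\Theta$ is at most $0.55\pi$.

**The learner.** We may assume that $\hat f$ takes values in $[-1,1]$, so that its loss is at most 4. Reveal the set of active training rounds, which is independent of $\Theta$. By Markov's inequality, with probability at least $0.95$ these rounds satisfy (6), and in particular there are at most $n^3$ of them.

Condition on such a set and on the test example being active. Couple the experiment with the one in which no replacement is made. The two agree except with probability at most $2(n^3+2)e^{-n/2}$. By Lemma 6, the learner's risk averaged over $\Theta$ is at least
$$0.95\,\pi\big(0.8-8(n^3+2)e^{-n/2}\big)\ge0.75\pi$$
for large $n$. The average excess risk is thus at least $\pi/5$, so some $\Theta$ has at least this excess risk. This proves the first claim.

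**Regret.** Take $k_t\equiv k$ and draw the sequence as above. The predictor $f_t$ is computed from the first $t-1$ rounds, so the preceding argument applies to it with the same prior and the same $\pi$. Every round therefore contributes at least $\pi/5$ in expectation against the comparator. Hence some fixed sequence has regret at least $T\pi/5$, which proves the second claim. ∎
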